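# A Short Proof of the Bounds for Regret-Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bounds of Greenwald, Li and Marks (2006) on the regret of $(\Phi,f)$-regret-matching algorithms. It covers every finite set $\Phi$ of action transformations, every polynomial link function with $p\ge 1$, and every exponential link function with $\eta>0$, with the original constants. Earlier proofs first establish a smoothness inequality for a potential function on all of $\mathbb R^\Phi$ and then take expectations. We take expectations first, so that a round of play is described by a convex function of one real variable. Regret matching places the start of the round at the minimum of this function, which keeps the analysis away from the singular points of the polynomial potential. Each bound then follows in a few lines. For $p>2$ and for the exponential link function, the same lines give stronger moment bounds.

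## 1. Introduction

In this paper, we revisit the analysis of regret matching in online decision problems (ODPs). A regret-matching agent records how much it would have gained by applying each transformation $\phi\in\Phi$ to its past actions. A link function $f$ turns these regrets into weights, and the agent plays a fixed point of the weighted average of the transformations. The algorithms of Freund and Schapire (1997), Foster and Vohra (1999), and Hart and Mas-Colell (2000) are of this type.

Greenwald, Li and Marks (2006), henceforth GLM, bound the expected regret of such an agent for polynomial and exponential link functions (their Theorems 12, 14 and 16). Most of their work goes into the polynomial case with $p>2$. Like Cesa-Bianchi and Lugosi (2003), they rely on the inequality

$$G(x+y)\le G(x)+\nabla G(x)\cdot y+(p-1)\|y\|_p^2,\qquad G(x)=\|x^+\|_p^2, \tag{1}$$

for all $x,y\in\mathbb R^\Phi$. The function $G$ fails to be twice differentiable on the boundary of the negative orthant, so segments that meet this boundary need a separate argument.

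Our proof neither uses nor proves (1). Instead, it exploits the fact that regret matching satisfies Blackwell's condition with *equality*. An individual regret vector may run into the negative orthant during a round, but equality prevents the *expected* value of $\|x^+\|_p^p$ from dropping below its starting value. Once this expectation is positive it stays positive, and we can differentiate its powers freely.

Section 2 fixes notation, and Section 3 recalls the algorithms and proves the equality. Section 4 introduces the function of one variable on which the analysis rests. Section 5 derives the bounds, and Section 6 compares the argument with earlier ones. Beyond one-variable calculus, the bounds use only the inequalities of Hölder and Jensen for finite sums.

## 2. Formal Framework

We work in the framework of GLM.

### 2.1 Online Decision Problems

Let $A$ be a finite set of actions, and let $\Delta(A)$ be the set of distributions on $A$. In round $t=1,2,\dots$, the agent selects $q_t\in\Delta(A)$ as a function of the history, draws $a_t\sim q_t$, and then sees the reward function $r_t:A\to[0,1]$. The sequence $r_1,r_2,\dots$ is arbitrary, and we may even let $r_t$ be a function of $a_1,\dots,a_{t-1}$. Every expectation below is thus a finite sum over sequences of actions, and can be differentiated term by term.

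### 2.2 Action Transformations and Regret

Fix a nonempty finite set $\Phi$ of *action transformations* $\phi:A\to\Delta(A)$. Each acts on mixed strategies by $[\phi](q)=\sum_a q(a)\phi(a)$. The instantaneous and cumulative regret vectors $\rho_t,R_t\in\mathbb R^\Phi$ are defined by

$$\rho^\phi(a,r)=r\cdot\phi(a)-r(a),\qquad \rho_t=\rho(a_t,r_t),\qquad R_t=R_{t-1}+\rho_t,\qquad R_0=0.$$

For a random vector $Z\in\mathbb R^\Phi$, we write

$$\langle Z\rangle=\mathbb E\sum_{\phi\in\Phi}Z^\phi .$$

This is a finite sum with nonnegative weights. Inside the brackets, products and scalar functions are taken coordinate by coordinate.

The *maximal activation* is $\mu=\max_{a}|\{\phi\in\Phi:\phi(a)\ne\delta_a\}|$, where $\delta_a$ is the point mass at $a$. The coordinates of $\rho_t$ lie in $[-1,1]$, and at most $\mu$ of them are nonzero. Hence

$$\langle|\rho_t|^p\rangle\le\mu\qquad\text{for all }p\ge1. \tag{2}$$

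### 2.3 Link Functions

For our purposes, a *link function* is any map $f:\mathbb R^\Phi\to\mathbb R^\Phi_+$. The *polynomial* link function with parameter $p\ge1$ is $f_\phi(x)=(x_\phi^+)^{p-1}$, where $u^+=\max\{u,0\}$. (When $p=1$, the convention for $0^0$ will not matter.) The *exponential* link function with parameter $\eta>0$ is $f_\phi(x)=e^{\eta x_\phi}$.

## 3. Regret-Matching Algorithms

**Definition 1** *An agent follows a* $(\Phi,f)$-regret-matching algorithm *if, in every round $t$, its mixed strategy satisfies*

$$\sum_{\phi\in\Phi}f_\phi(R_{t-1})\,\bigl([\phi](q_t)-q_t\bigr)=0. \tag{3}$$

If $f(R_{t-1})=0$, then any $q_t$ is allowed. Otherwise, (3) says that $q_t$ is a stationary distribution of the average of the stochastic matrices $[\phi]$ with weights proportional to $f_\phi(R_{t-1})$. Such a distribution always exists. This is the rule specified by Algorithms 1 and 2 of GLM.

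The next result is their Theorem 4, in the averaged form that we need.

**Theorem 2 (Regret-Matching Theorem)** *Under $(\Phi,f)$-regret matching, $\langle f(R_{t-1})\,\rho_t\rangle=0$ for every $t\ge1$.*

**Proof** Condition on $a_1,\dots,a_{t-1}$. This fixes $R_{t-1}$, $q_t$ and $r_t$, and the conditional mean of $\rho_t^\phi$ is $r_t\cdot([\phi](q_t)-q_t)$. Multiply by $f_\phi(R_{t-1})$ and sum over $\phi$. The result is zero by (3). ■

## 4. The Expected Potential

In this section, we reduce a round of play to a function of one variable. Let $F(u)=(u^+)^p$ if $f$ is polynomial with $p>1$, and let $F(u)=e^{\eta u}$ if $f$ is exponential. In both cases $F$ is nonnegative, convex and continuously differentiable, and $F'(x_\phi)$ is a constant multiple of $f_\phi(x)$.

The *expected potential* at time $t$ is $V_t=\langle F(R_t)\rangle$. It controls the regret, since Jensen's inequality and $F\ge0$ give

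$$F\Bigl(\mathbb E\max_{\phi}R_t^\phi\Bigr)\le\mathbb E\,F\Bigl(\max_\phi R_t^\phi\Bigr)\le V_t. \tag{4}$$

For a fixed round $t\ge1$, we interpolate between $S(0)=V_{t-1}$ and $S(1)=V_t$ by setting

$$X_s=R_{t-1}+s\rho_t,\qquad S(s)=\langle F(X_s)\rangle,\qquad 0\le s\le1.$$

**Lemma 3** *Under $(\Phi,f)$-regret matching, $S'(0)=0$, and $S(s)\ge S(0)$ for all $s\in[0,1]$.*

**Proof** By Theorem 2, $S'(0)=\langle F'(R_{t-1})\,\rho_t\rangle=0$. Since $S$ is convex, it attains its minimum at $0$. ■

## 5. Bounds for Specific Link Functions

We now bound $S(1)$ in terms of $S(0)$ for each link function. In each of the three theorems below, the second inequality is the bound of GLM.

### 5.1 Polynomial Link Functions

**Theorem 4** *Let $f$ be the polynomial link function with $2<p<\infty$. Under $(\Phi,f)$-regret matching, for every $t\ge1$,*

$$\mathbb E\|R_t^+\|_p^p\le\mu\,\bigl((p-1)t\bigr)^{p/2}
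\qquad\text{and}\qquad
\mathbb E\Bigl[\max_{\phi\in\Phi}\frac1tR_t^\phi\Bigr]\le\sqrt{\frac{p-1}{t}}\;\mu^{1/p}.$$

**Proof** Since $V_t=\mathbb E\|R_t^+\|_p^p$ and $V_0=0$, by (4) it suffices to show that in every round

$$S(1)^{2/p}\le S(0)^{2/p}+(p-1)\mu^{2/p}. \tag{5}$$

If $S(0)=0$, then $R_{t-1}\le0$ with probability one. Thus $S(1)\le\langle|\rho_t|^p\rangle\le\mu$, and (5) holds.

Otherwise, $S>0$ on $[0,1]$ by Lemma 3. As $p>2$, the function $F$ is twice continuously differentiable on $\mathbb R$, and Hölder's inequality and (2) give

$$S''=p(p-1)\bigl\langle(X_s^+)^{p-2}\rho_t^2\bigr\rangle\le p(p-1)\,S^{1-2/p}\mu^{2/p}.$$

Therefore

$$\bigl(S^{2/p}\bigr)''=\frac2p\,S^{2/p-1}\Bigl(S''-\Bigl(1-\frac2p\Bigr)\frac{(S')^2}{S}\Bigr)\le\frac2p\,S^{2/p-1}S''\le2(p-1)\mu^{2/p}.$$

The first derivative of $S^{2/p}$ vanishes at $0$ by Lemma 3, so integrating twice yields (5). ■

For smaller $p$, one derivative is enough.

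**Theorem 5** *Let $f$ be the polynomial link function with $1\le p\le2$. Under $(\Phi,f)$-regret matching, for every $t\ge1$,*

$$\mathbb E\|R_t^+\|_p^p\le\mu t
\qquad\text{and}\qquad
\mathbb E\Bigl[\max_{\phi\in\Phi}\frac1tR_t^\phi\Bigr]\le t^{1/p-1}\mu^{1/p}.$$

**Proof** For $p=1$, both claims follow from (2), because $\max_\phi R_t^\phi\le\|R_t^+\|_1\le\sum_{\tau\le t}\|\rho_\tau\|_1$.

For $1<p\le2$, the map $u\mapsto u^{p-1}$ is increasing and subadditive on $[0,\infty)$, so $|(u^+)^{p-1}-(v^+)^{p-1}|\le|u-v|^{p-1}$ for all real $u,v$. By Lemma 3 and (2),

$$S'(s)=S'(s)-S'(0)=p\bigl\langle\bigl((X_s^+)^{p-1}-(X_0^+)^{p-1}\bigr)\rho_t\bigr\rangle\le p\,s^{p-1}\mu .$$

Integrating gives $V_t\le V_{t-1}+\mu$. Hence $V_t\le\mu t$, and (4) completes the proof. ■

### 5.2 Exponential Link Functions

**Theorem 6** *Let $f$ be the exponential link function with $\eta>0$. Under $(\Phi,f)$-regret matching, for every $t\ge1$,*

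$$\mathbb E\sum_{\phi\in\Phi}e^{\eta R_t^\phi}\le|\Phi|\,e^{\eta^2t/2}
\qquad\text{and}\qquad
\mathbb E\Bigl[\max_{\phi\in\Phi}\frac1tR_t^\phi\Bigr]\le\frac{\ln|\Phi|}{\eta t}+\frac\eta2 .$$

**Proof** Here $S>0$ and $S''=\eta^2\langle e^{\eta X_s}\rho_t^2\rangle\le\eta^2S$, so

$$(\ln S)''=\frac{S''}{S}-\Bigl(\frac{S'}{S}\Bigr)^2\le\eta^2 .$$

Since $S'(0)=0$, integrating twice gives $\ln V_t\le\ln V_{t-1}+\eta^2/2$. The first claim follows because $V_0=|\Phi|$, and the second follows from (4). ■

### 5.3 Summary of Bounds

Theorems 4, 5 and 6 contain Theorems 12, 14 and 16 of GLM, respectively. Table 1 lists the quantity that each proof controls. In the first and third rows, our estimate implies theirs by Jensen's inequality.

Table 1: The regret bounds and the quantities used to prove them.

| Link function | Bound on $\mathbb E[\max_\phi\frac1tR_t^\phi]$ | Controlled by GLM | Controlled here |
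|---|---|---|---|
| polynomial, $p>2$ | $\sqrt{(p-1)/t}\;\mu^{1/p}$ | $\mathbb E\lVert R_t^+\rVert_p^2$ | $\mathbb E\lVert R_t^+\rVert_p^p$ |
| polynomial, $1\le p\le2$ | $t^{1/p-1}\mu^{1/p}$ | $\mathbb E\lVert R_t^+\rVert_p^p$ | $\mathbb E\lVert R_t^+\rVert_p^p$ |
| exponential, $\eta>0$ | $\frac{\ln\lvert\Phi\rvert}{\eta t}+\frac\eta2$ | $\mathbb E\ln\sum_\phi e^{\eta R_t^\phi}$ | $\mathbb E\sum_\phi e^{\eta R_t^\phi}$ |

The higher moment in Theorem 4 also gives convergence directly. By Markov's inequality and a union bound, for $p>2$ and $\epsilon>0$,

$$\Pr\Bigl[\exists\,t>t_0:\ \max_\phi\frac1tR_t^\phi\ge\epsilon\Bigr]\le\mu\Bigl(\frac{p-1}{\epsilon^2}\Bigr)^{p/2}\sum_{t>t_0}t^{-p/2}.$$

The right-hand side does not depend on the ODP and tends to zero as $t_0\to\infty$. This is the no-$\Phi$-regret property of GLM's Definition 17.

## 6. Related Work

**Potential-Based Analyses** The condition in Theorem 2 goes back to Blackwell (1956). Hart and Mas-Colell (2001) extend it to general potentials. The closest predecessor of our proof is that of Cesa-Bianchi and Lugosi (2003). They expand the potential to second order, discard the term that comes from its concave outer function, and apply Hölder's inequality. We borrow the last two steps in Theorem 4.

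GLM observe that this expansion needs justification on the boundary of the negative orthant. They compute the gradient and Hessian of $G$, locate its singular points, and derive (1) by a case analysis (their Lemmas 19–22 and 11).¹ They then rescale the link function so that it equals $\nabla G$ (their Lemma 8) and pass to expectations through a theorem of Gordon (2005). In our proof, Lemma 3 takes the place of the singular-point analysis, and neither the rescaling nor Gordon's theorem is needed. The use of subadditivity in Theorem 5 comes from their Lemma 13.

Among later treatments, D'Orazio, Morrill and Wright (2019) and D'Orazio and Huang (2021) take (1) as an input in order to analyze approximate and optimistic variants, which we do not consider. Kwon (2026) recovers the bound of Cesa-Bianchi and Lugosi from a general reduction of approachability to regularized online linear optimization.

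**Smoothness and Moment Inequalities** Inequality (1) can also be deduced from $\|(x+y)^+\|_p\le\|x^++y\|_p$ and the sharp smoothness of the squared $\ell_p$ norm (see Ball, Carlen and Lieb, 1994). This route is short only if the smoothness theorem is quoted. Proving that theorem by differentiation requires the computation of Theorem 4 along arbitrary lines, including those through the origin. The rescaling and the passage to expectations then remain to be done.

Differentiating $s\mapsto\|X+sY\|_p^p$ is a standard device in that literature. Rio (2009) uses a differential inequality of this kind to show that $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ in $L^p$ when $p\ge2$ and $\mathbb E[Y\mid X]=0$. Ricard and Xu (2016) prove a noncommutative version, and their argument also uses the fact that the norm along the line is smallest at $s=0$. Inequality (5) is a one-sided analogue of Rio's. The coordinates of the regret vector need not be martingales, but Theorem 2 supplies the one orthogonality relation that the calculation requires. In the same way, Theorem 6 adapts Hoeffding's (1963) method of bounding the second derivative of a logarithmic moment generating function.

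The individual estimates we use are therefore classical. Our contribution is to apply them after summing over both histories and transformations, where Lemma 3 makes a global smoothness inequality unnecessary.

¹ Case 3 in the proof of their Lemma 11 uses $\|z-x^+\|_p\le\|z-x\|_p$, which fails for $x=(1,-1,-2)$ and $z=(-1,1,-2)$. Inequality (1) itself is true, by the alternative route described in this section.

## 7. Conclusion

We derived the polynomial and exponential bounds of GLM from a single fact: under regret matching, the expected potential has zero derivative at the start of every round. The remaining work is one differential inequality in one variable for each bound.

## A. General Link Functions

GLM also give a bound for an arbitrary link function, assuming that an inequality like (1) is available (their Corollary 7). We did not need this bound above, but it too follows directly from Theorem 2. Here the rewards may lie in any subset of $\mathbb R$.

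**Proposition 7** *Let $f$ be a link function, and suppose that $G,\gamma:\mathbb R^\Phi\to\mathbb R$ satisfy $G(x+y)\le G(x)+f(x)\cdot y+\gamma(y)$ for all $x,y$. Under $(\Phi,f)$-regret matching, for every $t\ge0$,*

$$\mathbb E\,G(R_t)\le G(0)+t\sup_{a,r}\gamma\bigl(\rho(a,r)\bigr).$$

**Proof** Put $x=R_{\tau-1}$ and $y=\rho_\tau$, and take expectations. The middle term vanishes by Theorem 2, whose proof does not use the bound on the rewards. Now sum over $\tau=1,\dots,t$. ■
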